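# ONE ELEMENT MOVES IN CONSENSUS CLUSTERING: THE EXACT LOCALITY GAP AND A LOWER BOUND FOR GRADUAL ANNEALING

Claude

*Autonomous unpublished manuscript*

A consensus of $k$ clusterings of $n$ elements is often computed by moving one element at a time, either greedily or by simulated annealing. We show how far the guarantees for these heuristics can go. Every local optimum is within a factor $k-1$ of the median partition, and this is tight. Our main result is that gradual annealing can gain at most about a factor of two on this bound. For each fixed odd $k\ge3$ and $\varepsilon>0$ we construct inputs on which annealing with the Metropolis rule, from any seed, ends with probability tending to one at cost at least $k/2-\varepsilon$ times the optimum. This holds for every non-increasing schedule of polynomial length that spends at least $n^{1+\varepsilon}$ steps on each halving of the temperature between $\ln n$ and $1/2$.

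*Keywords:* consensus clustering; median partition; simulated annealing; locality gap

## 1. Introduction

Filkov and Skiena [1] proposed to integrate microarray data sets by clustering each one and computing a median of the resulting set-partitions. They compared three heuristics. Best-of-$k$ (BOK) returns the best input and is a factor-2 approximation. Best-One-element-Move (BOM) improves a seed partition greedily. Simulated-Annealing-One-element-Move (SAOM) anneals over the same moves. SAOM won all of their comparisons and appeared not to depend on its seed, so they recommended it.

One element moves have remained in use [2,3,4]. It is natural to ask whether the observed advantage of annealing can be turned into a guarantee better than 2. A bad local optimum does not settle this, since a hot start forgets its seed. A lower bound must show that cooling itself leads to a bad partition.

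In this paper:

- We prove that the worst ratio of a local optimum is exactly $k-1$, and that the worst ratio of BOM seeded with BOK is exactly $2-2/k$, the same as for BOK alone.
- We prove that, for fixed odd $k\ge3$, SAOM has worst-case ratio at least $k/2$ under gradual schedules of polynomial, and even slightly superpolynomial, length. The bound holds from every seed, including an optimal one. Already for $k=3$ it exceeds the ratio of BOK.

Section 2 gives definitions and prior work. Section 3 treats the greedy algorithm. Section 4 states the annealing bound and describes the inputs, and Section 5 proves it. Section 6 discusses what remains open.

## 2. Consensus Clustering

The distance $d(\pi,\pi')$ between two set-partitions is the number of pairs co-clustered in exactly one of them.

**CONSENSUS CLUSTERING (CC):** *Given a profile $\pi_1,\dots,\pi_k$ of partitions of $n$ elements, minimize $S(\pi)=\sum_i d(\pi_i,\pi)$.*

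We write $S_{opt}$ for the minimum. Let $r_{xx'}$ be the number of inputs that co-cluster $x$ and $x'$. This pair costs $r_{xx'}$ if $\pi$ separates it, and $k-r_{xx'}$ otherwise. Put $J_{xx'}=2r_{xx'}-k$, and define the *affinity* of $x$ to a block $B$ by
$$F(x,B)=\sum_{x'\in B\setminus\{x\}}J_{xx'}.$$
Let $F(x)$ be the affinity of $x$ to its own block. Moving $x$ to $B\in\pi\cup\{\emptyset\}$ lowers $S$ by $F(x,B)-F(x)$. A partition is a *local optimum* if no such move lowers $S$.

**CC** is APX-hard for $k=3$ [5]. The ratio of BOK is $2-2/k$ [3]. Ailon, Charikar and Newman [6] obtained $4/3$, which Azgor et al. [7] recently improved to $1.21+\varepsilon$.

Local search for **CC** has been studied experimentally [2,3,4] and through the complexity of searching larger neighborhoods [8]. Closest to Section 3 is the work of Feldman, Lewin-Eytan and Naor [9] on the price of anarchy in correlation clustering games, whose equilibria are local optima for one element moves. The two-halves example below is of a kind familiar from correlation clustering. Our contribution there is the exact dependence on $k$. Unanimity arguments for *optimal* medians are classical [10] and also underlie data reduction [11].

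Annealing converges to an optimum under sufficiently slow logarithmic cooling [12]. Time lower bounds for it or for the Metropolis process are known for matchings [13] and cliques [14]. Chen et al. [15] prove approximation lower bounds for independent sets, from the empty start and under arbitrary schedules. Blanca, Gheissari and Zhang [16] analyze mean-field Potts dynamics from high-entropy starts. We know of no earlier approximation lower bound for annealing on **CC**.

Our construction uses the idea of Ostwald's step rule [17], that the phase which forms first need not be the most stable one. The birth-and-death comparisons are standard in the study of metastability [18], and a continuous-time embedding is also used in [15].

## 3. Greedy Algorithm

**Theorem 1.** *For $k\ge2$, the largest possible ratio $S(\pi)/S_{opt}$ of a local optimum is exactly $k-1$.*

We prove the two directions separately.

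**Lemma 1.** *Every local optimum satisfies $S(\pi)\le(k-1)S_{opt}$.*

*Proof.* Suppose $r_{xx'}=k$, with $x\in B$ and $x'\in B'\ne B$. Then $F(x,B')=F(x')+k$ and $F(x',B)=F(x)+k$. The gains of these two moves add up to $2k$, so one of them is positive.

Suppose $r_{xx'}=0$ and $x,x'$ share a block. No input co-clusters a third element $z$ with both, so $J_{xz}+J_{x'z}\le0$. Hence $F(x)+F(x')\le-2k$, and one of the two gains by moving to the empty block.

Thus a local optimum pays nothing for unanimous pairs. Every other pair costs between $1$ and $k-1$ in every partition. □

**Lemma 2.** *For every even $n\ge k$ there is a profile with a partition of ratio $k-1$ that cannot be improved by moving up to $n/k$ elements at once.*

*Proof.* Let $\pi$ have two blocks of size $m=n/2$. The profile consists of $\pi$ and $k-1$ copies of the one-block partition. Then $S(\pi)=(k-1)m^2$ and $S_{opt}=m^2$. Moving $j$ elements separates at least $j(m-j)$ pairs inside the halves and joins at most $jm$ pairs across them. So $S$ increases by at least
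$$kj(m-j)-(k-2)jm=j(n-kj)\ge0.\qquad\square$$

**Theorem 2.** *For $k\ge2$, BOM seeded with BOK has worst-case ratio exactly $2-2/k$.*

*Proof.* The triangle inequality gives $\sum_iS(\pi_i)\le2(k-1)S_{opt}$, which is the known upper bound. For the lower bound take $k$ disjoint sets of size $2m\ge k$. Input $i$ splits the $i$th set into halves and keeps each other set as a block. Then $S_{opt}=km^2$. Every input costs $2(k-1)m^2$, and is a local optimum by the calculation in Lemma 2. □

## 4. Simulated Annealing

The acceptance rule and the schedule are left unspecified in [1]. We use the standard Metropolis rule.

**Algorithm 1. SAOM.** Given a seed $\pi$ and temperatures $T_1,T_2,\dots$ fixed in advance, do the following at step $t$.

1. Choose an element $x$ and a block $B\in\pi\cup\{\emptyset\}$ uniformly at random.
2. Move $x$ to $B$ with probability $\min\{1,e^{(F(x,B)-F(x))/T_t}\}$. If $T_t=0$, move when $S$ does not increase.

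Call a schedule *$\varepsilon$-gradual* if it is non-increasing and, for every $\theta\in[1,\ln n]$, at least $n^{1+\varepsilon}$ of its steps have temperature in $(\theta/2,\theta]$. For comparison, $n$ steps are needed just to choose every element once. Put
$$H=n^{(\ln\ln n)^{1/3}}.$$

**Theorem 3.** *Fix an odd $k\ge3$ and $0<\varepsilon\le1/2$. For every large $n$ there is a profile of $k$ partitions of $n$ elements with the following property. Run SAOM from any seed, with any $\varepsilon$-gradual schedule of at most $H$ steps. Then with probability $1-o(1)$, uniformly in the seed and the schedule:*

*(a) Every partition held at a temperature at most $\ln n/\ln\ln n$, and in particular the final one, has $S\ge(k/2-\varepsilon)S_{opt}$.*

*(b) If also $T_1\le\sqrt n$ and no block of the seed has more than $n/2$ elements, then every partition visited has $S\ge(k/2-\varepsilon)S_{opt}$.*

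A uniformly random seed meets the condition in (b) with probability $1-o(1)$. In that case even remembering the best partition visited does not help.

In the other direction, append $kn^5$ steps at temperature zero to any schedule. On every profile SAOM then reaches a local optimum with probability $1-o(1)$, because $S\le kn^2$ and a given move is proposed with probability at least $1/(n^2+n)$. For gradual schedules of at most $H$ steps that end in this way, the worst-case ratio therefore lies between $k/2$ and $k-1$.

### 4.1. The profile

Choose $\delta\in(0,1)$ with
$$\frac{k(1-\delta)}{2+(k+1)\delta}\ge\frac k2-\varepsilon .$$
Let $\zeta=1/(20k)$, and let $\eta>0$ be sufficiently small in terms of $k$ and $\delta$. Put
$$N=\lfloor\ln n/\sqrt{\ln\ln n}\rfloor,\qquad L=\ln N,\qquad R=\lfloor2N^{1+2\eta}\rfloor .$$
Then
$$e^{O(N)}=n^{o(1)},\qquad \ln H=O(NL^{5/6}).\tag{1}$$

Divide the elements into classes $A_1,A_2,C,U,D$, where
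$$|A_1|=|A_2|=N,\qquad |C|=\lfloor\delta N\rfloor,\qquad |U|=\lceil N^{1+2\eta}\rceil,$$
and $D$ contains the rest. In every input, $D$ is a block and the elements of $U$ are singletons. On the other classes:

- One input has the block $A_1\cup A_2\cup C$.
- $(k-1)/2$ inputs have the block $A_1\cup C$. In one of them $A_2$ is split into singletons, and in the others it is a block.
- $(k-1)/2$ inputs are defined in the same way with $A_1$ and $A_2$ exchanged.

The resulting values of $J$ are as follows.

| | $C$ | $A_1$ | $A_2$ |
|---|---|---|---|
| $C$ | $k$ | $1$ | $1$ |
| $A_1$ | $1$ | $k-2$ | $-(k-2)$ |
| $A_2$ | $1$ | $-(k-2)$ | $k-2$ |

Pairs inside $D$ have $J=k$, and all remaining pairs have $J=-k$.

The class $C$ is smaller than $A_1$ and $A_2$ but slightly more cohesive, and we will see that it forms a large block first. That block absorbs $A_1$ and $A_2$ at equal speeds. Inside it their attraction and repulsion cancel, and $C$ holds them together. The class $U$ supplies many small blocks, and $D$ sets the time scale.

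For a block $B$ let $y_B=|B\cap A_1|-|B\cap A_2|$. Call a partition *balanced* if $|y_B|\le\delta N$ for all its blocks.

**Lemma 3.** *If $\pi$ is balanced, or if $D$ is not a block of $\pi$, then $S(\pi)\ge(k/2-\varepsilon)S_{opt}$.*

*Proof.* The partition with blocks $A_1,A_2,C,D$ and singletons shows that $S_{opt}\le(2+(k+1)\delta)N^2$. If $D$ is not a block, then $S(\pi)\ge|D|-1$, which is far larger.

In any partition, the pairs inside $A_1\cup A_2$ cost exactly
$$kN^2-N-\frac{k-2}{2}\sum_By_B^2 .$$
If $\pi$ is balanced, then $\sum y_B^2\le2\delta N^2$, so this is at least $k(1-\delta)N^2$ for large $N$. □

## 5. Analysis of the Run

"Whp" means with probability $1-o(1)$. A probability is *negligible* if it is smaller than every power of $1/N$.

Give each pair $(x,B)$, with $B\in\pi\cup\{\emptyset\}$, a Poisson clock of rate 1, and let each ring be one step of SAOM. Below, *time* is continuous and *steps* count rings. The *rate* of a set of moves is the sum of their acceptance probabilities. Its probability in one step is its rate divided by $n(|\pi|+1)$. The *drift* of a quantity is the sum, over moves, of rate times change.

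### 5.1. Gathering the large class

Let $\tau$ be the first moment at which $T\le\sqrt n$ and some block $B^*$ misses at most $N$ elements of $D$.

**Lemma 4.** *Whp $D$ is a block by the end of the first $n^{1+\varepsilon}/2$ steps with $T\le N$. Whp, after $\tau$, no element of $D$ leaves $B^*$ and no other element enters it.*

*Proof.* Suppose a block misses at most $n/10$ elements of $D$. Removing an element of $D$ from it, or adding an element outside $D$, increases $S$ by at least $n$. If $T\le\sqrt n$, the probability that this ever happens is at most $He^{-\sqrt n}$. This proves the second statement.

For the first, assume $T\le N$, and put $\kappa=k/N$ and $m=\lceil4/\kappa\rceil$.

*The number of blocks falls.* Let $P_h$ count the blocks with at least $h$ elements of $D$, and let $P=P_1$. Thus $P\le|\pi|\le P+R$. Define
$$\omega_h=\frac1h\quad(h\ge m),\qquad \omega_h=\frac{4m}{h}\,\omega_{h+1}\quad(h<m),\qquad \Psi=\sum_{h\ge1}\omega_h\binom{P_h}{2}.$$
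The weights decrease, $h\omega_h\ge1$, and $\omega_1=e^{O(N)}$. Hence $\binom P2\le\Psi\le n^{o(1)}P^2$.

Sort the blocks contained in $D$ by size. Take two of them, of sizes $i\le j$, whose positions differ by $\Delta$. Moves from the first to the second have rate $i$ and lower $\Psi$ by
$$\alpha=\omega_i(P_i-1)-\omega_{j+1}P_{j+1}\ge\omega_i\Delta .$$
The opposite moves can raise $\Psi$ only if $j\ge i+2$. They then have rate $\rho\le je^{-\kappa(j-1-i)}$ and raise $\Psi$ by
$$\alpha'=\omega_{i+1}P_{i+1}-\omega_j(P_j-1)\le\alpha .$$

- If $i\ge m$, then $\rho\le(i+2)e^{-\kappa}\le(1-\kappa/4)i$.
- If $i<m$, then $\rho\le m$. Also $\alpha\ge\frac34\omega_i(P_i-1)$ and $\alpha'\le\frac{i}{4m}\omega_i(P_i-1)$, so $\rho\alpha'\le i\alpha/3$.

In all cases the pair contributes at most $-\kappa i\alpha/4\le-\kappa\Delta/4$ to the drift.

There are at most $n^{o(1)}P$ other ordered pairs of blocks, counting the empty block. Suppose the source has $j$ elements of $D$ and the target has $i$. Elements of $D$ move between them at rate at most
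$$j\min\{1,e^{-\kappa(j-1-R-i)}\}\le i+1+R+1/\kappa,$$
and each such move raises $\Psi$ by at most $\omega_{i+1}P$. The product is at most $n^{o(1)}P$. So the drift of $\Psi$ is at most
$$-\frac{\kappa}{24}(P-R-1)_+^3+n^{o(1)}P^2\le-n^{-o(1)}P^3+n^{o(1)} .$$

The expected change in one step is therefore at most $(-n^{-o(1)}\Psi+n^{o(1)})/n$. Since $\Psi\le n^3$, after $n^{1+\varepsilon}/8$ steps we have $\mathbb E\Psi\le n^{o(1)}$. By the maximal inequality, whp $\Psi\le n^{1.1\varepsilon}$ throughout the next $n^{1+\varepsilon}/4$ steps. During these steps $|\pi|+1\le n^{2\varepsilon/3}$.

*One block wins.* Let the score of a block $B$ be $|B\cap D|-|B\setminus D|$. Let $\mu$ be the largest score, attained by $B'$, and let $Z=|D|-\mu$. During the steps in question $\mu\ge\sqrt n$.

Another block $B$, with $i$ elements of $D$, sends them to $B'$ at rate $i$, and each such move raises $\mu$. The opposite move lowers $\mu$ only if $B$ has score at most $\mu-2$. Its rate is then at most $(i+1+R+l)e^{-\kappa l}$, where $l=\max\{1,\mu-1-i\}$. This is at most $(1-\kappa/4)i$ if $i\ge\mu/2$, and at most $n^{-2}$ otherwise. Elements outside $D$ enter $B'$ at rate at most $R$.

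Thus the drift of $Z$ is at most $-\kappa(Z-R)/4+R+1$, which is at most $-\kappa n/80$ while $Z>n/10$. The expected number of our steps before $Z\le n/10$ is $O(n^{1+2\varepsilon/3}/\kappa)$. So whp this happens within $n^{1+\varepsilon}/8$ steps.

From then on the first paragraph of the proof applies to the leading block. Moves of elements of $D$ into it, and of other elements from it to the empty block, are always accepted. Each is proposed with probability at least $n^{-1-2\varepsilon/3}$ per step. Whp $D$ is a block after another $n^{1+\varepsilon}/8$ steps. □

From $\tau$ on we forbid the moves excluded by Lemma 4, which changes the run with probability $o(1)$. At most $R$ elements can still move. "Block" now means a block other than $B^*$, and $Q$ is the number of blocks.

We give blocks persistent labels from $\{1,\dots,R\}$, a new block taking an unused label. Each label receives elements at rate at most $R$. Since $Q+2\le N^{1+3\eta}$, a period of $L$ time units contains at most $nN^2$ steps, except with negligible probability.

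### 5.2. Many small blocks

**Lemma 5.** *Let $q=N^{1+\eta}$. Whp $Q\ge q$ from time $\tau+1/2$ to the end of the run.*

*Proof.* Let $\Phi=\sum_B(1-2^{-|B|})$, so that $Q/2\le\Phi\le Q$. Suppose $Q\le8q$. Then all but $o(|U|)$ elements of $U$ lie in $B^*$ or in blocks of size above $L^2+1$. At any temperature, these accept every move to a block of size $j\le L^2$, including the empty block.

Arrivals at such a block add $2^{-j-1}$ to $\Phi$, at rate at least $|U|/2$. Departures subtract $2^{-j}$, at rate at most $9qj$. Departures from larger blocks subtract $o(1)$ per unit time in total. So the total gain $\mathcal G$ per unit time is at least $|U|/4$, and the total loss is $o(\mathcal G)$.

For $0\le\alpha,\alpha'\le1/2$ we have $e^{\alpha'-\alpha}-1\le2\alpha'-\alpha/2$. Hence $e^{-\Phi}$ has drift at most $-|U|e^{-\Phi}/10$ while $Q\le8q$.

It follows that $Q$ stays at most $8q$ for half a time unit with probability at most $e^{8q-|U|/20}$. Each later excursion into $Q\le8q$ starts with $\Phi\ge4q-1$, and so reaches $Q<q$ with probability at most $e^{1-3q}$. There are at most $H$ excursions, and (1) completes the proof. □

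All processes below are stopped if $Q\ge q$ fails. At least half of the blocks have size at most $2R/q\le4N^\eta$. This gives the following estimate.

> **(E)** Let $T\ge N/L^3$ and $f\ge0$. An element of a block with $F(x)\le f$ moves, at rate at least $Ne^{-f/T}$, to other blocks outside any prescribed set of $\lceil L\rceil$ labels.

We will also use a standard drift bound.

**Lemma 6.** *Let $X\ge0$ be an integer process with jumps $\pm1$ at rates $\rho^\pm\le N^3$. Let $0<\gamma\le1$, $\gamma\ell\ge N^\eta$ and $v\ge0$. Suppose that before a stopping time $\sigma$, whenever $X>\ell$,*
$$\rho^-\ge(1+\gamma)\rho^+\quad\text{and}\quad\rho^-\ge v .$$
*Then, except with negligible probability,*
$$X_t\le\max\{2\ell,\ X_0+\ell-\gamma vt/6\}\qquad\text{for all }t\le\min\{\sigma,L\}.$$

*Proof.* Let $\lambda=1+\gamma/2$. Above $\ell$, the drift of $\lambda^X$ is
$$\lambda^X(\lambda-1)(\rho^+-\rho^-/\lambda)\le-\gamma^2v\lambda^X/12 .$$
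So $\lambda^{X_t+\gamma vt/6}$ is a supermartingale during each excursion above $\ell$. An excursion violates the bound with probability at most $\lambda^{1-\ell}$. The expected number of excursions is at most $1+LN^3$. □

While $T>N/2$, every element of a block has $F(x)\le3kN$. By (E), a block of size above $N^{4\eta}$ loses elements at rate at least $v=e^{-6k}N^{1+4\eta}$. Apply Lemma 6 to every label, with $\gamma=1$ and $\ell=N^{4\eta}$. Together with Lemma 4, this shows that whp
$$\text{at time }\tau+1,\quad T>N/2\ \text{ and every block has size at most }2N^{4\eta}.\tag{2}$$

### 5.3. The first large block

Let $\theta_j=NL^{-1.1}(1+\eta)^{-j}$. *Phase 0* runs from time $\tau+1$ for as long as $T>\theta_0$. For $j\ge1$, *phase $j$* consists of the steps with $\theta_j<T\le\theta_{j-1}$. We may assume that $D$ is a block before phase 0 ends.

The interval $(N/(2L^2),N/L^2]$ meets a bounded number of phases. So some phase $j^*\le L$ has at least $n^{1+\varepsilon/2}$ steps and satisfies $N/(4L^2)\le\theta_{j^*}\le N/L^2$.

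In a phase $j\le j^*$ we write $\theta=\theta_j$ and $s=\theta L$. Then
$$\theta=N^{1-o(1)},\qquad s=o(N),\qquad sL\ge N/4,\qquad e^{f/\theta}=N^{f/s}.$$
Define
$$c^*=\lceil(1+3\zeta)s/k\rceil,\qquad g^*=\lceil(1+4\zeta)s/k\rceil,\qquad h_j=(j+1)\lceil N^{6\eta}\rceil,$$
except that $g^*=c^*$ in phase 0.

Let $G$ be the total size of the $\lceil L\rceil$ largest blocks. *Nucleation* occurs when a block contains $c^*$ elements of $C$. *Overflow* occurs when $G\ge g^*$. We *watch* a phase up to and including the first of these events, or until the phase ends or the process is stopped.

**Lemma 7.** *Suppose phase $j$ starts with $G\le h_j$.*

*(a) The probability that $G>h_{j+1}$ at some watched moment in the last $nN^2$ steps of the phase is negligible.*

*(b) The probability of a watched overflow in the first $t$ steps is at most $(t/n)e^{-\Gamma sL}$, where $\Gamma=\frac1{4k}$ for $j=0$ and $\Gamma=\frac1{2k}+\frac{10\zeta^2}{k}$ for $j\ge1$.*

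*Proof.* Fix a set of $\lceil L\rceil$ labels, and let $g$ be their total size. In one step, $g$ increases with probability at most $\lceil L\rceil R/(nq)\le N^{2\eta}/n$.

All $g$ elements have $F(x)\le kg$. By (E), $g$ decreases with probability at least $gN^{-3\eta-kg/s}/n$.

For $g>c^*$, which concerns only $j\ge1$, we use a different bound. Before nucleation, at least $g-c^*$ of the elements are not members of $C$ in the largest of these blocks. Each of them has $F(x)\le(k-1)g$: either it lies in a block of size at most $g/2$, or it is outside $C$ and all its values of $J$ are at most $k-2$. So $g$ decreases with probability at least $(g-c^*)N^{-3\eta-(k-1)g/s}/n$.

Let $Y$ be the birth-and-death chain on $\{h_j,\dots,g^*\}$, started at $h_j$, whose transition probabilities are these bounds. All the probabilities involved are $o(1)$, so the usual monotone coupling keeps $g\le Y$ while we watch. Also, $Y$ is at all times stochastically below its stationary law. Therefore
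$$\Pr(Y_t\ge g)\le\sum_{g'=g}^{g^*}\Pi(g'),\qquad \Pi(g)=\prod_{h_j<i\le g}\varrho(i),$$
where
$$\varrho(i)=\frac{N^{5\eta+ki/s}}{i}\quad(i\le c^*),\qquad \varrho(i)=\frac{N^{5\eta+(k-1)i/s}}{i-c^*}\quad(i>c^*).$$

We have $(k-1)g^*/s\le1-16\zeta+o(1)$ and $g^*\le s/2$. Moreover $\ln i!=iL-o(sL)$ uniformly for $i\le s$. Hence
$$\ln\Pi(g)\le-sL\,\bigl(I(g/s)-3\eta-o(1)\bigr).$$
Here $I(\xi)=\xi-k\xi^2/2$ up to $\xi=(1+3\zeta)/k$, and beyond that point $I$ continues linearly with slope $16\zeta$. In particular,
$$I(c^*/s)=\frac{1-9\zeta^2}{2k}+o(1),\qquad I(g^*/s)=\frac1{2k}+\frac{23\zeta^2}{2k}+o(1)\quad(j\ge1).$$

The expected number of steps from $g^*-1$ to $g^*$ among the first $t$ is at most $(t/n)N^{2\eta}(\Pi(g^*-1)+\Pi(g^*))$. A union bound over the $e^{O(L^2)}$ sets of labels gives (b).

For (a), note that $\varrho(i)\le1/e$ when $h_j<i\le s/(2k)$. This is checked separately for $i\le\theta$ and for $i>\theta$. Beyond $s/(2k)$ we have $I\ge3/(8k)$. So $\Pi(g)\le\exp(-N^{6\eta})$ for all $g\ge h_{j+1}$.

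To exceed $h_{j+1}$ in a given interval of $nN^2$ steps, $Y$ must start the interval above that level or step up from it. This has probability at most $N^{O(1)}\exp(-N^{6\eta})$. The same union bound gives (a). □

**Lemma 8.** *In a phase $1\le j\le j^*$, except with negligible probability, the watch lasts at most*
$$t^*=n\exp\bigl(sL(\tfrac1{2k}+5\eta)\bigr)$$
*steps.*

*Proof.* Before overflow, fewer than $\lceil L\rceil$ blocks have size above $\theta$, and together they hold fewer than $g^*$ elements. An element of $C$ in any other block has $F(x)\le k\theta$. So it accepts a move to a subset of $C$ with probability at least $e^{-k}$. Thus the empty block, and any block contained in $C$, receives elements of $C$ at rate at least $e^{-k}(|C|-2g^*)\ge N^{1-\eta}$.

An *attempt* waits for a singleton block contained in $C$ and follows it. The attempt fails if this block loses an element or receives one outside $C$.

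When the block has size $i$, it loses elements to blocks of size at most $\theta$ at rate $O(iQe^{-ki/T})$, and to larger blocks at rate at most $i\lceil L\rceil$. Arrivals have rate at most $R$. Since $T\le(1+\eta)\theta$, the rate of failure is at most $N^{1+4\eta+e_i}$, where
$$e_i=\Bigl(1-\frac{ki}{(1+\eta)s}\Bigr)_+ .$$
With probability at least $N^{-6\eta-e_i}$, therefore, the block grows or the watch ends before the attempt fails.

Since $\sum_{i\ge1} e_i\le(1+\eta)s/(2k)$ and $c^*\le s/2$, each attempt is the last with conditional probability at least $\exp(-sL(\frac1{2k}+4\eta))$. An attempt waits for at most $c^*$ events of rate at least $N^{1-\eta}$, so it takes at most $nN^2$ steps in expectation. Markov's inequality finishes the proof. □

**Corollary 1.** *Whp nucleation occurs in some phase $1\le j\le j^*$, with no overflow up to that moment and with at least $nN^2$ steps of the phase remaining.*

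*Proof.* By (2), phase 0 starts with $G\le h_0$. In that phase $sL=NL^{0.9}$, so Lemma 7(b) and (1) exclude overflow, and with it nucleation.

In a later phase, Lemmas 7(b) and 8 bound the probability of overflow by $\exp(-sL(10\zeta^2/k-5\eta))$ plus a negligible term. This is negligible for small $\eta$.

By Lemma 7(a), each phase either has a nucleation at least $nN^2$ steps before its end, or ends with $G\le h_{j+1}$, as the next phase requires. In phase $j^*$ we have $t^*=ne^{O(N)}=n^{1+o(1)}$, which is less than the length of the phase. So nucleation occurs by then. Finally, sum the failure probabilities over at most $L+1$ phases. □

### 5.4. Balanced growth

Let $M$ be the block that nucleates, and measure time from that moment. Let $c,a_1,a_2,u$ count its elements in $C,A_1,A_2,U$, and put $p=a_1+a_2$ and $y=a_1-a_2$.

An excess of $A_1$ in $M$ attracts more of $A_1$ and repels $A_2$. We must show that this instability has too little time to act.

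**Lemma 9.** *Whp the partition is balanced throughout $[0,L]$. At time $L$, whp $u=o(N)$ and all but $o(N)$ elements of $A_1\cup A_2\cup C$ lie in $M$.*

*Proof.* By Corollary 1 we may assume $\theta<T\le(1+\eta)\theta$ throughout. Put $z=\zeta s/k$ and $t_1=N^{-\eta}$. At time 0 we have $c=c^*$. Since there is no overflow, each of $p$, $u$ and the sizes of the other blocks is at most $z+1$.

Each estimate below holds whp. Where a rate bound is stated "while" some condition holds, we stop at the first violation of that condition. The resulting estimate then shows that no violation occurs.

*(i) The other blocks stay small.* Let $X$ be $u$, or the size of a label other than $M$. While $X\le2z$, estimate (E) shows that above $N^{4\eta}$ it decreases at rate at least
$$XN^{1-kX/s}\ge e^{-k}N^{1+4\eta}.$$
It increases at rate at most $R$. By Lemma 6, all these quantities are at most $z+o(s)$ on $[0,L]$, and at most $2N^{4\eta}$ on $[t_1,L]$.

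*(ii) The class $C$ flows in.* While $c\ge c^*-z/4$, every element of $C$ prefers $M$ to every other block by at least
$$k(c^*-z/4-2z)-o(s)=(1+3\zeta/4-o(1))s .$$
So each such element outside $M$ enters at rate 1. The total rate of departures is at most
$$N^{2+3\eta}N^{-(1+3\zeta/4-o(1))/(1+\eta)}\le N^{1-\zeta/2},$$
and only $o(\theta)$ departures occur by time $L$. The empirical distribution of the independent entry clocks is concentrated, so uniformly on $[0,L]$,
$$c(t)=\bar c(t)+o(\theta),\qquad \bar c(t)=|C|-(|C|-c^*)e^{-t}.$$
Define $t_2,t_3$ by $\bar c(t_2)=(1-10\eta)s$ and $\bar c(t_3)=(1+10\eta)s$. Then $\bar c(t_1)=c^*+o(s)$, so $t_1<t_2$. Also $t_3-t_2\sim20\eta s/(\delta N)$.

*(iii) Before $t_2$, $p$ is small.* An element of $A_1\cup A_2$ in $M$ has $F(x)\le c+kp$.

On $[0,t_1]$, while $p\le2z$, this is at most $s/2$. Estimate (E) and Lemma 6, with $\gamma=1$, $\ell=N^{0.6}$ and $v=N^{1.1}$, give $p(t_1)\le2N^{0.6}$.

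On $[t_1,t_2]$, while $p\le\theta$, the affinity is at most $(1-10\eta+o(1))s$. Above $\ell=N^{1-\eta}$, $p$ then decreases at rate at least $N^{1+8\eta}$. So $p\le2N^{1-\eta}=o(\theta)$ on this interval.

*(iv) The imbalance $y$ stays small.* After $t_1$, while $|y|\le\theta$, an element of $A_i$ has affinity $c\pm(k-2)y+O(N^{4\eta})$ to $M$, and $O(N^{4\eta})$ to every other block. So $a_i$ increases at rate $N-a_i$, and decreases at rate
$$a_i\,w\,\exp\Bigl(O\Bigl(\frac{|y|+\sqrt\theta}{\theta}\Bigr)\Bigr),\qquad w=Qe^{-c/T}.\tag{3}$$
The implied constants here and in the rest of this proof depend only on $k$. We consider three intervals.

*On $[t_1,t_2]$* we have $w\ge2$ and $p=o(\theta)$. Suppose $|y|>N^{2/3}$. By (3), the rate at which $|y|$ decreases exceeds the rate at which it increases by at least
$$w|y|\bigl(1-O(p/\theta)\bigr)\ge w|y|/2 .$$
The rate of increase is at most $N+O(wp)\le wN$. Lemma 6, with $\ell=N^{2/3}$, $\gamma=N^{-1/3}/2$ and $v=0$, gives $|y|\le2N^{2/3}$.

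*On $[t_2,t_3]$* the imbalance can be amplified. Let $W=y^2+N^{4/3}$. By (3), its drift is
$$2y\Bigl(-y-wy+O\Bigl(wp\,\frac{|y|+\sqrt\theta}{\theta}\Bigr)\Bigr)+O(wp+N)\le K\Bigl(\frac{wp}{\theta}+1\Bigr)W$$
for some $K=K(k)$. So
$$W_t\exp\Bigl(-K\int_{t_2}^t(wp/\theta+1)\,dt'\Bigr)$$
is a supermartingale.

Up to a constant factor, $wp$ is the rate at which elements of $A_1\cup A_2$ leave $M$. The number of these departures is at most $p(t_2)$ plus the number of arrivals. Arrivals have rate at most $2N$, so there are whp at most $42\eta s/\delta$ departures in $[t_2,t_3]$. A counting process is a unit Poisson process run at its integrated rate. Hence whp
$$\int_{t_2}^{t_3}wp\,dt=O(\eta s/\delta).$$
Since $s/\theta=L$, the exponent in the supermartingale has absolute value $O(\eta L/\delta+1)$. This is at most $L/10$ for small $\eta$. The maximal inequality now gives $W\le5LN^{4/3+1/10}$ throughout the interval, and so $|y|\le N^{3/4}$.

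*On $[t_3,L]$* we have
$$w\le N^{1+3\eta}N^{-(1+10\eta-o(1))/(1+\eta)}\le N^{-5\eta}.$$
Only $o(\theta)$ departures occur. As in (ii),
$$a_i(t)=N-(N-a_i(t_3))e^{-(t-t_3)}+o(\theta).$$
Thus $y=o(\theta)$ throughout, and $a_i(L)=N-o(N)$.

Together with (i)–(iii), this proves the lemma. □

### 5.5. The block persists

**Lemma 10.** *Whp the partition remains balanced from time $L$ to the end of the run.*

*Proof.* Let $X$ count the elements of $A_1\cup A_2\cup C$ outside $M$, and put $\ell=\delta N/(20k)$. Initially $X,u<\ell$. While $X,u\le2\ell$, every element of $A_1\cup A_2\cup C$ prefers $M$ to every other block by at least
$$|C|-k(2X+u+1)\ge\delta N/2 .$$
Now $T\le N/L^{1.1}$. So $X$ increases at rate at most $N^3\exp(-\delta L^{1.1}/2)\le1/N$, and it decreases at rate $X$.

The count $u$ increases at rate at most $R$. It decreases at rate at least $uq/2$, since moving an element of $U$ from $M$ to a block of size at most $4N^\eta$ lowers $S$. These bounds also hold at temperature zero.

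For each of $X$ and $u$, above $\ell$, the upward rate is therefore at most $N^{-1/2}$ times the downward rate. By the gambler's ruin estimate, an excursion above $\ell$ reaches $2\ell$ with probability $e^{-\Omega(NL)}$. There are at most $H=e^{o(NL)}$ excursions. So whp $X\le2\ell$ always, and every block has $|y_B|\le X\le\delta N$. □

*Proof of Theorem 3.* From time $\tau+1$ until nucleation, every block other than $B^*$ has size $o(N)$, by Corollary 1. So either $D$ is not a block or the partition is balanced. After nucleation the partition is balanced, by Lemmas 9 and 10. By Lemma 3, whp every partition held from time $\tau+1$ on has $S\ge(k/2-\varepsilon)S_{opt}$. At time $\tau+1$ the temperature still exceeds $N/2>\ln n/\ln\ln n$, by (2). This proves (a).

Under the hypotheses of (b), $D$ is not a block before $\tau$, and at $\tau$ exactly $N$ of its elements lie outside $B^*$. Each enters $B^*$ at rate at most 1. All of them do so by time $\tau+1$ with probability at most $(1-1/e)^N$. So whp Lemma 3 covers the earlier partitions as well. □

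## 6. Discussion and Future Work

One element moves guarantee a factor of exactly $k-1$. For odd $k$, gradual annealing of polynomial length cannot bring this below $k/2$. The insensitivity to the seed reported in [1] holds on our inputs too, but here every seed leads to a bad consensus. Keeping the output of BOK as a fallback restores the ratio $2-2/k$.

Theorem 3 is asymptotic and does not contradict the experiments in [1]. It also concerns SAOM without preprocessing. Our inputs disagree on only $O(\log n)$ elements, and removing the unanimous blocks first would make them easy.

Several questions remain. We have not treated even $k$, and the constant between $k/2$ and $k-1$ is undetermined. Our proof does not cover schedules that drop abruptly to a low temperature, or that reheat. It would be interesting to know whether one of these gives a ratio independent of $k$ from a random seed.

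## References

1. V. Filkov and S. Skiena. Integrating microarray data by consensus clustering. *Int. J. Artif. Intell. Tools*, 13:863–880, 2004.
2. A. Goder and V. Filkov. Consensus clustering algorithms: Comparison and refinement. In *Proc. ALENEX*, pages 109–117, 2008.
3. A. Gionis, H. Mannila, and P. Tsaparas. Clustering aggregation. *ACM Trans. Knowl. Discov. Data*, 1(1), 2007.
4. N. Cordner and G. Kollios. Efficient correlation clustering methods for large consensus clustering instances. arXiv:2307.03818, 2023.
5. P. Bonizzoni, G. Della Vedova, R. Dondi, and T. Jiang. On the approximation of correlation clustering and consensus clustering. *J. Comput. Syst. Sci.*, 74:671–696, 2008.
6. N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *J. ACM*, 55(5), 2008.
7. S. R. Azgor, D. Chakraborty, K. Chatterjee, D. Das, and T.-L. Nguyen. Consensus clustering: Online and fully dynamic. arXiv:2612.11343, 2026.
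8. M. Dörnfelder, J. Guo, C. Komusiewicz, and M. Weller. On the parameterized complexity of consensus clustering. *Theor. Comput. Sci.*, 542:71–82, 2014.
9. M. Feldman, L. Lewin-Eytan, and J. Naor. Hedonic clustering games. *ACM Trans. Parallel Comput.*, 2(1), 2015.
10. J.-P. Barthélemy and B. Leclerc. The median procedure for partitions. In *Partitioning Data Sets*, DIMACS Series 19, pages 3–34. AMS, 1995.
11. N. Betzler, J. Guo, C. Komusiewicz, and R. Niedermeier. Average parameterization and partial kernelization for computing medians. *J. Comput. Syst. Sci.*, 77:774–789, 2011.
12. B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13:311–329, 1988.
13. G. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. *J. ACM*, 35:387–403, 1988.
14. M. Jerrum. Large cliques elude the Metropolis process. *Random Struct. Algorithms*, 3:347–359, 1992.
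15. Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.
16. A. Blanca, R. Gheissari, and X. Zhang. Mean-field Potts and random-cluster dynamics from high-entropy initializations. arXiv:2404.13014, 2024.
17. W. Ostwald. Studien über die Bildung und Umwandlung fester Körper. *Z. Phys. Chem.*, 22:289–330, 1897.
18. E. Olivieri and M. E. Vares. *Large Deviations and Metastability*. Cambridge University Press, 2005.
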